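\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\YY{\mathbb{Y}}
\def\SS{\mathbb{S}}
\def\uh{\underline{h}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{An Elementary Proof of the Eigenvalue Estimates\\ for Shallow Networks on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Mao and Xu found the order of every eigenvalue of the \emph{mass} and \emph{stiffness} matrices of shallow ReLU$^k$ networks on $\SS^d$ with antipodally quasi-uniform parameters. We give a short, self-contained proof of both of their main theorems, including the bounds for arbitrary parameters and the eigenvalue clusters for spherical designs. The upper bounds come from freezing the hemisphere on which a neuron is active. The lower bounds come from the Taylor series of the kernel and a single row-sum estimate, which a trace argument extends to the whole spectrum. The proof needs no needlets, no localization theorem, no formula for the Legendre coefficients of ReLU$^k$, and no existence theorem for quadrature rules.
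\end{abstract}

\section{Introduction}

A shallow neural network with fixed inner parameters is a linear model, and it can be studied in the same way as a finite element space. Let $\sigma_k(t)=t^k$ for $t>0$ and $\sigma_k(t)=0$ otherwise. Points $\theta_1^*,\dots,\theta_n^*$ of the unit sphere $\SS^d\subset\RR^{d+1}$ define the space
\[
L_n^k=\mathrm{span}\{\sigma_k(\theta_j^*\cdot\omega):\ 1\le j\le n\}.
\]
When the points are well distributed, these spaces approximate Sobolev functions at the optimal rate \cite{LMXapprox}.

Computing in $L_n^k$ leads to linear systems with the Gram matrices
\begin{equation}\label{eq:K}
K_s=\left(\int_{\SS^d}\nabla^s_\omega\sigma_k(\theta_i^*\cdot\omega)\cdot\nabla^s_\omega\sigma_k(\theta_j^*\cdot\omega)\,d\omega\right)_{i,j=1}^n,\qquad 0\le s\le k.
\end{equation}
Here $M=K_0$ is the \emph{mass matrix} and the others are the \emph{stiffness matrices}. Liu, Mao and Xu \cite{LMX} bounded the extreme eigenvalues of $K_s$ in terms of the mesh size $h$ and the antipodal separation $\uh$ of the parameters. For $h\simeq\uh$ they obtained
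\begin{equation}\label{eq:law}
\lambda_j(K_s)\simeq nj^{-\frac{d+2(k-s)+1}{d}},\qquad j=1,\dots,n,
\end{equation}
and for spherical designs they located the leading eigenvalues in clusters. Their proof starts from an explicit formula for the Legendre coefficients of $\sigma_k$ and from estimates for its derivatives of every order. It splits $K_s$ into needlet matrices, doubles the point set to deal with parity, and applies the localization theorem of Petrushev and Xu \cite{PX} and the existence of positive quadrature rules \cite{MNW}. The result has since been used for inverse approximation theorems \cite{LMSX}. An analogue on bounded domains was proved in \cite{LMXdomain}, again by dyadic localization.

For the smallest eigenvalue, a more elementary method is known from work on neural tangent kernels. One expands the Gram matrix in Hadamard powers of $(\theta_i^*\cdot\theta_j^*)$ and applies Gershgorin's theorem to the high powers \cite{PSG,NMM}. The closest result of this kind is due to Becchetti, Russo and Skorupinski \cite{BRS}, who build on \cite{PSG} and on work of Song. They sum the Taylor tail and obtain $\lambda_n(M)\gtrsim(\uh/\sqrt{\log n})^{2k+1}$. In fixed dimension this misses the sharp bound by a logarithmic factor, and it does not give the order of the other eigenvalues. In the opposite direction, it goes back to Ismagilov \cite{Ism} that Kolmogorov widths control tails of eigenvalues (see also \cite{Tak}), and the widths of ReLU$^k$ dictionaries were bounded by Siegel and Xu \cite{SX}.

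In this paper we develop these two ideas into a proof of Theorems 1 and 2 of \cite{LMX}. We estimate the tails $\sum_{i\ge j}\lambda_i$ instead of single eigenvalues. Tails are traces, so they can be bounded without any control of cancellation. The logarithm is removed by a packing argument, as in the stability theory of scattered data interpolation \cite{NSW}. The main additional observation is that the same packing bound remains useful for low Hadamard powers, which are far from diagonally dominant. Their trace is $n$ and their norm is much smaller than $n$, and this gives the lower bound in \eqref{eq:law} for every $j$. Spherical harmonics enter only in the cluster estimate, whose statement involves them. All the estimates are proved below from textbook facts.

Section~\ref{sec:prelim} fixes notation and expands the kernel. Section~\ref{sec:main} states the theorems, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} concludes.

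\section{Preliminaries}\label{sec:prelim}

Fix integers $d\ge1$ and $0\le s\le k$, and put
\[
r=k-s,\qquad \beta=\frac{2r+1}{d}.
\]
The surface measure $d\omega$ has total mass one, and $\rho$ is the geodesic distance. Constants in $\lesssim$ and $\simeq$ depend only on $d$, $k$ and the constants in the hypotheses. We set
\[
h=\max_{\theta\in\SS^d}\min_{j}\rho(\theta,\theta_j^*),\qquad
\uh=\min_{i\ne j}\min\{\rho(\theta_i^*,\theta_j^*),\rho(-\theta_i^*,\theta_j^*)\}\le\frac\pi2,
\]
with $\uh=\pi/2$ if $n=1$. The points are \emph{antipodally quasi-uniform} if $h\simeq\uh$. A cap of radius $u\le\pi$ has measure $\simeq u^d$, so comparing volumes gives
\begin{equation}\label{eq:volume}
h^{-d}\lesssim n\lesssim\uh^{-d}.
\end{equation}
The same comparison, applied to a maximal separated set, shows that for each $l\ge1$ the sphere is covered by $l$ caps of radius $\lesssim l^{-1/d}$.

\subsection{Spherical harmonics}

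This subsection is needed only for Theorem~\ref{thm:spectrum}(2). The facts in it can be found in \cite[Chapter 1]{DX} and \cite[Section 4.7]{Sz}.

Let $\{Y_{m,\ell}\}_{\ell=1}^{N(m)}$ be an orthonormal basis of the space $\YY_m$ of spherical harmonics of degree $m$. Then $N(m)+N(m-2)+\cdots=\binom{m+d}{d}$. The space $\PP_L=\YY_0\oplus\dots\oplus\YY_L$ of polynomials of degree at most $L$ on $\SS^d$ has dimension $D_L\simeq(L+1)^d$. The Legendre polynomials $p_m$ are normalized by the addition formula
\begin{equation}\label{eq:addition}
p_m(\theta\cdot\eta)=\sum_{\ell=1}^{N(m)}Y_{m,\ell}(\theta)Y_{m,\ell}(\eta),
\end{equation}
so that $|p_m|\le p_m(1)=N(m)$ on $[-1,1]$. Their three-term recurrence is
\begin{equation}\label{eq:recurrence}
tp_m=\alpha_{m+1}p_{m+1}+(1-\alpha_{m-1})p_{m-1},\qquad \alpha_0=0,\quad \alpha_m=\frac{m}{2m+d-1}\quad(m\ge1),
\end{equation}
where the last term is absent for $m=0$. The reproducing kernel $Z_L(\theta,\eta)=\sum_{m\le L}p_m(\theta\cdot\eta)$ of $\PP_L$ satisfies
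\begin{equation}\label{eq:reproducing}
\int_{\SS^d}Z_L(\theta,\eta)^2\,d\eta=Z_L(\theta,\theta)=D_L.
\end{equation}
By the Cauchy--Schwarz inequality, $g(\theta)^2\le D_L\int g^2\,d\omega$ for all $g\in\PP_L$ and $\theta\in\SS^d$.

\subsection{Power Series Decomposition of Gram Matrices}

As in \cite[Section 2.2]{LMX}, $\nabla_\omega$ is the gradient in $\RR^{d+1}$. Thus $K_s$ is the Gram matrix of $\phi_{\theta_1^*},\dots,\phi_{\theta_n^*}$, where
\[
\phi_\theta(\omega)=\nabla_\omega^s\sigma_k(\theta\cdot\omega)=\frac{k!}{r!}\,\sigma_r(\theta\cdot\omega)\,\theta^{\otimes s}
\]
is an element of $\mathcal H=\mathcal L^2(\SS^d;(\RR^{d+1})^{\otimes s})$. By rotation invariance, $\langle\phi_\theta,\phi_\eta\rangle=f(\theta\cdot\eta)$ for a function $f$ on $[-1,1]$. For $s=0$ this is a multiple of the arc-cosine kernel \cite{CS}, whose Taylor coefficients are known (see \cite{BRS}). We derive what we need directly.

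\begin{lemma}\label{lem:taylor}
We have $f(t)=\sum_{\nu\ge0}b_\nu t^\nu$ on $[-1,1]$, where $b_\nu>0$ for $\nu\in\{s,\dots,k\}\cup\{k+1,k+3,\dots\}$ and $b_\nu=0$ otherwise. Moreover,
\begin{equation}\label{eq:btail}
\sum_{\nu\ge L}b_\nu\simeq L^{-r-\frac12},\qquad L\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Let $t=\theta\cdot\eta=\cos\varphi$ with $0\le\varphi\le\pi$. Take polar coordinates in a plane containing $\theta$ and $\eta$, with these points at the angles $\pm\varphi/2$. If $(R,u)$ is the projection of $\omega$ to this plane, then $u$ is uniform on $(-\pi,\pi]$ and independent of $R$. Both $\theta\cdot\omega$ and $\eta\cdot\omega$ are positive exactly when $|u|<(\pi-\varphi)/2$, and their product is $R^2(t+\cos2u)/2$. Integrating out $R$ and substituting $v=-\cos 2u$, we obtain
\[
f(t)=2c\,t^s\int_0^{(\pi-\varphi)/2}(t+\cos2u)^r\,du=c\,t^s\int_{-1}^t\frac{(t-v)^r}{\sqrt{1-v^2}}\,dv
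\]
with $c=c(d,k,s)>0$. Split the last integral at $v=0$. The part $\int_{-1}^0$ is a polynomial in $t$ of degree $r$ with positive coefficients, which gives $b_s,\dots,b_k$. In the part $\int_0^t$, integrate the positive series $(1-v^2)^{-1/2}=\sum_{i\ge0}4^{-i}\binom{2i}{i}v^{2i}$ term by term. This gives the remaining coefficients
\[
b_{k+1+2i}=c\,4^{-i}\binom{2i}{i}\frac{r!\,(2i)!}{(2i+r+1)!}\simeq(i+1)^{-r-\frac32},
\]
and \eqref{eq:btail} follows by summation.
\end{proof}

Consequently,
\begin{equation}\label{eq:hadamard}
K_s=\sum_{\nu\ge0}b_\nu G_\nu,\qquad G_\nu=\big((\theta_i^*\cdot\theta_j^*)^\nu\big)_{i,j=1}^n.
\end{equation}
Each $G_\nu$ is the Gram matrix of the unit vectors $(\theta_j^*)^{\otimes\nu}$, so $G_\nu\succeq0$ and $\tr G_\nu=n$.

The cluster estimate is stated in terms of the Legendre coefficients $\xi_s(m)$ of $f$:
\begin{equation}\label{eq:legendre}
f=\sum_{m\ge0}\xi_s(m)p_m,\qquad K_s=\sum_{m\ge0}\xi_s(m)P(m),\qquad P(m)=\big(p_m(\theta_i^*\cdot\theta_j^*)\big)_{i,j=1}^n\succeq0.
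\end{equation}
We also put
\[
E=\{0,\dots,k\}\cup\{k+1,k+3,\dots\},\qquad d_m=\sum_{i\in E,\ i\le m}N(i).
\]
On $E$, the $\xi_s(m)$ are the coefficients in \cite[(2.14)]{LMX}, written $\xi(m)$ there for the mass matrix.\footnote{The recursion \cite[(2.13)]{LMX} computes these coefficients once two misprints are corrected. The numerator of $\mathfrak b_t$ should be $t+d-2$, and $k!/2^{k+1}$ in the starting sequence should be $r!/2^{r+1}$. We use only the definition \eqref{eq:legendre}.}
Let $\mathcal K$ be the integral operator on $\mathcal L^2(\SS^d)$ with kernel $f(\theta\cdot\eta)$. By \eqref{eq:addition}, it acts on $\YY_m$ as multiplication by $\xi_s(m)$.

\subsection{Auxiliary estimates}

Eigenvalues are listed in nonincreasing order, and $\lambda_j=0$ for $j>n$ in the case of an $n\times n$ matrix. For positive semidefinite matrices or compact operators we use Weyl's inequalities
\begin{equation}\label{eq:weyl}
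\lambda_j(A)\le\lambda_j(A+B),\qquad \lambda_{i+j-1}(A+B)\le\lambda_j(A)+\lambda_i(B).
\end{equation}
The following standard lemma recovers a monotone sequence from its tails.

\begin{lemma}\label{lem:sequence}
Let $\mu_1\ge\mu_2\ge\dots\ge0$, and suppose that $T_j=\sum_{i\ge j}\mu_i\le Aj^{-\beta}$ for all $j\ge1$.
\begin{enumerate}
\item[(a)] For all $j$, $\mu_j\le2^{1+\beta}Aj^{-1-\beta}$.
\item[(b)] If $T_j\ge\varepsilon Aj^{-\beta}$ for some $j$ and $\varepsilon>0$, then $\mu_j\ge cAj^{-1-\beta}$ for that $j$, with $c=c(\varepsilon,\beta)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that $\frac j2\mu_j\le T_{\lceil j/2\rceil}$. For (b), take $B=\lceil(2/\varepsilon)^{1/\beta}\rceil$. Then $Bj\mu_j\ge T_j-T_{Bj}\ge\frac\varepsilon2Aj^{-\beta}$.
\end{proof}

The next lemma puts the clusters in order and is needed only for Theorem~\ref{thm:spectrum}(2).

\begin{lemma}\label{lem:order}
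The series \eqref{eq:legendre} converge absolutely and uniformly. We have $\xi_s(m)\ge\xi_s(m+2)\ge0$ for all $m\ge0$, and $\xi_s(m)>0$ if and only if $m\in E$.
\end{lemma}

\begin{proof}
Write $t^\nu=\sum_mc_\nu(m)p_m(t)$. Then $c_0=(1,0,0,\dots)$, and \eqref{eq:recurrence} gives the convex combination
\[
c_{\nu+1}(m)=\alpha_mc_\nu(m-1)+(1-\alpha_m)c_\nu(m+1).
\]
By induction, $c_\nu(m)$ is positive if $\nu-m\in\{0,2,4,\dots\}$ and zero otherwise. The inequalities $c_\nu(m)\ge c_\nu(m+2)$, $m\ge0$, also hold by induction, because they imply
\[
c_{\nu+1}(m)\ge c_\nu(m+1)\ge c_{\nu+1}(m+2).
\]
Since $\sum_{\nu,m}b_\nu c_\nu(m)p_m(1)=f(1)<\infty$, the double series $\sum_{\nu,m}b_\nu c_\nu(m)p_m$ converges absolutely and uniformly to $f$. Hence $\xi_s(m)=\sum_\nu b_\nu c_\nu(m)$, and the claims follow from Lemma~\ref{lem:taylor}.
\end{proof}

\section{Main Results}\label{sec:main}

The two statements below are Theorems 1 and 2 of \cite{LMX}. In both, the mass matrix is the case $s=0$. We write $\kappa=\lambda_1/\lambda_n$ for the condition number.

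\begin{theorem}\label{thm:extreme}
For all $n\ge1$, all $\{\theta_j^*\}_{j=1}^n\subset\SS^d$ and $0\le s\le k$,
\[
h^{-d}\lesssim\lambda_1(K_s)\lesssim\uh^{-d},\qquad
\uh^{2(k-s)+1}\lesssim\lambda_n(K_s)\lesssim h^{2(k-s)+1}.
\]
If $h\simeq\uh$, then $\kappa(K_s)\simeq n^{\frac{d+2(k-s)+1}{d}}$.
\end{theorem}

The cluster estimate of \cite{LMX} assumes that the points carry a quadrature rule with all weights equal to $1/n$. Explicitly, for a fixed constant $C_1>0$ and $J=\lfloor C_1h^{-1}\rfloor$, the assumption is
\begin{equation}\label{eq:design}
\frac1n\sum_{j=1}^np(\theta_j^*)q(\theta_j^*)=\int_{\SS^d}pq\,d\omega\qquad\text{for all }p,q\in\PP_J.
\end{equation}

\begin{theorem}\label{thm:spectrum}
Let $\{\theta_j^*\}_{j=1}^n\subset\SS^d$ and $0\le s\le k$.
\begin{enumerate}
\item[(1)] If $h\simeq\uh$, then
\[
\lambda_j(K_s)\simeq nj^{-\frac{d+2(k-s)+1}{d}},\qquad j=1,\dots,n.
\]
\item[(2)] There are constants $J_0=J_0(d,k)$ and $C_2=C_2(d,k,C_1)$ such that, if \eqref{eq:design} holds and $m+2\in E\cap[J_0,J]$, then
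\[
n\big(\xi_s(m+2)+C_2h^{d+2(k-s)+1}\big)\ge\lambda_{d_m+1}(K_s)\ge\dots\ge\lambda_{d_{m+2}}(K_s)\ge n\,\xi_s(m+2).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (2) assumes no separation of the points. It also omits the restrictions $\xi(m+2)\ge C_2h^{2k+1}$ and $\xi_s(m+2)\ge C_2h^{2(k-s)+1}$ made in \cite{LMX}. The proofs show in addition that $\lambda_1(K_s)\simeq n$ and the upper bound in part (1) hold for every configuration.
\end{remark}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Estimating eigenvalue tails and Hadamard powers}

Theorem~\ref{thm:extreme} and Theorem~\ref{thm:spectrum}(1) rest on two estimates. The first is a direct form of the width argument of \cite{Ism,SX}.

\begin{lemma}\label{lem:tails}
For every configuration and every $j\ge1$,
\[
\sum_{i\ge j}\lambda_i(K_s)\lesssim nj^{-\beta},\qquad \sum_{i\ge j}\lambda_i(\mathcal K)\lesssim j^{-\beta}.
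\]
\end{lemma}

\begin{proof}
For $\eta\in\SS^d$, let $V_\eta\subset\mathcal H$ consist of the functions $\mathbf 1_{\{\eta\cdot\omega>0\}}\nabla^sp(\omega)$, where $p$ is a homogeneous polynomial of degree $k$. Its dimension is at most $n_0=\binom{k+d}{d}$. Compare
\[
\phi_\theta=\mathbf 1_{\{\theta\cdot\omega>0\}}\nabla_\omega^s(\theta\cdot\omega)^k
\qquad\text{with}\qquad
\mathbf 1_{\{\eta\cdot\omega>0\}}\nabla_\omega^s(\theta\cdot\omega)^k\in V_\eta.
\]
They differ only where exactly one of $\theta\cdot\omega$ and $\eta\cdot\omega$ is positive. This set has measure $\rho(\theta,\eta)/\pi$, and on it $|\theta\cdot\omega|\le|(\theta-\eta)\cdot\omega|\le\rho(\theta,\eta)$. Since $|\nabla_\omega^s(\theta\cdot\omega)^k|=\frac{k!}{r!}|\theta\cdot\omega|^r$, we get
\[
\dist(\phi_\theta,V_\eta)^2\lesssim\rho(\theta,\eta)^{2r+1}.
\]
If $j>n_0$, cover $\SS^d$ by $\lfloor(j-1)/n_0\rfloor$ caps of radius $\lesssim j^{-1/d}$, and let $V$ be the sum of the spaces $V_\eta$ over their centers. If $j\le n_0$, let $V=\{0\}$. In both cases $\dim V<j$ and $\dist(\phi_\theta,V)^2\lesssim j^{-\beta}$ for all $\theta$.

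Splitting each $\phi_\theta$ into its components in $V$ and $V^\perp$ gives $K_s=A+B$, where $A,B\succeq0$, the rank of $A$ is less than $j$, and
\[
\tr B=\sum_{i=1}^n\dist(\phi_{\theta_i^*},V)^2\lesssim nj^{-\beta}.
\]
As $\lambda_j(A)=0$, \eqref{eq:weyl} gives $\sum_{i\ge j}\lambda_i(K_s)\le\tr B$. The same splitting applies to $\mathcal K$, with $\tr B=\int\dist(\phi_\theta,V)^2\,d\theta\lesssim j^{-\beta}$.
\end{proof}

The second estimate is the only one that uses separation.

\begin{lemma}\label{lem:powers}
If $\uh>0$, then $\|G_\nu-I\|_2\lesssim\uh^{-d}\nu^{-d/2}$ for all $\nu\ge1$.
\end{lemma}

\begin{proof}
Fix $i$. For each $j\ne i$ choose $\eta_j\in\{\pm\theta_j^*\}$ with $\theta_i^*\cdot\eta_j\ge0$, and list the distances $\rho(\theta_i^*,\eta_j)$ as
\[
\uh\le\rho_1\le\dots\le\rho_{n-1}\le\pi/2.
\]
The open caps of radius $\uh/2$ about the $\eta_j$ are disjoint, and the nearest $l$ of them lie in the cap of radius $2\rho_l$ about $\theta_i^*$. Hence $\rho_l\gtrsim l^{1/d}\uh$. Since $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$, there is $c=c(d)>0$ such that
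\[
\sum_{j\ne i}|\theta_i^*\cdot\theta_j^*|^\nu\le\sum_{l\ge1}e^{-c\nu\uh^2l^{2/d}}\le\int_0^\infty e^{-c\nu\uh^2x^{2/d}}\,dx\simeq(\nu\uh^2)^{-d/2}.
\]
The norm of the symmetric matrix $G_\nu-I$ is at most its largest absolute row sum.
\end{proof}

\subsection{Estimating the condition number and the spectrum by traces}

In this subsection $\lambda_j=\lambda_j(K_s)$.

\begin{proof}[Proof of Theorem~\ref{thm:extreme}]
Lemmas~\ref{lem:tails} and~\ref{lem:sequence}(a) give
\begin{equation}\label{eq:upper}
\lambda_j\lesssim nj^{-1-\beta},\qquad j=1,\dots,n.
\end{equation}
Since $\tr K_s=nf(1)\simeq n$, Lemma~\ref{lem:sequence}(b) with $j=1$ gives $\lambda_1\gtrsim n$. Thus $\lambda_1\simeq n$ and $\lambda_n\lesssim n^{-\beta}$. By \eqref{eq:volume}, this proves both bounds for $\lambda_1$ and the upper bound for $\lambda_n$.

For the remaining bound we may assume $\uh>0$. By Lemma~\ref{lem:powers}, there is $L\simeq\uh^{-2}$, $L\ge1$, such that $G_\nu\succeq\frac12I$ for all $\nu\ge L$. Then \eqref{eq:hadamard} and \eqref{eq:btail} give
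\[
\lambda_n\ge\frac12\sum_{\nu\ge L}b_\nu\simeq\uh^{2r+1}.
\]
If $h\simeq\uh$, then $\uh\simeq n^{-1/d}$ by \eqref{eq:volume}. Hence $\lambda_n\simeq n^{-\beta}$ and $\kappa(K_s)\simeq n^{1+\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}(1)]
The upper bound is \eqref{eq:upper}. For $j>n/2$, the lower bound follows from $\lambda_j\ge\lambda_n\simeq n^{-\beta}$.

Let $j\le n/2$. Since $\uh^{-d}\simeq n$, Lemma~\ref{lem:powers} gives $\|G_\nu\|_2\le1+Cn\nu^{-d/2}$ with a constant $C\ge1$. Therefore $j\|G_\nu\|_2\le\frac34n$ for all $\nu\ge L=(4Cj)^{2/d}$. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $K_s$ for $\lambda_1,\dots,\lambda_n$. For $\nu\ge L$,
\[
\sum_{i=j}^nv_i^\top G_\nu v_i=\tr G_\nu-\sum_{i<j}v_i^\top G_\nu v_i\ge n-j\|G_\nu\|_2\ge\frac n4.
\]
For the other $\nu$, the left side is nonnegative. Multiplying by $b_\nu$ and summing, we find
\[
\sum_{i\ge j}\lambda_i\ge\frac n4\sum_{\nu\ge L}b_\nu\simeq nj^{-\beta}.
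\]
This matches the upper bound of Lemma~\ref{lem:tails}, so Lemma~\ref{lem:sequence}(b) gives $\lambda_j\gtrsim nj^{-1-\beta}$.
\end{proof}

\subsection{Spectral analysis for equal quadrature weights}

As in \cite{LMX}, we use \eqref{eq:design} to diagonalize the terms of degree at most $J$ in \eqref{eq:legendre}. We control the other terms by a large sieve inequality. Such inequalities are well known (see \cite{FM}), and multiplying by a reproducing kernel is a classical way to prove them (cf.\ \cite{LMN}).

\begin{lemma}\label{lem:sieve}
If \eqref{eq:design} holds, then $\big\|\sum_{i\le L}P(i)\big\|_2\le nD_{L+J}/D_J$ for every integer $L\ge0$.
\end{lemma}

\begin{proof}
Let $p\in\PP_L$. Apply the pointwise bound following \eqref{eq:reproducing} to $p\,Z_J(\cdot,\theta_j^*)\in\PP_{L+J}$ at the point $\theta_j^*$:
\[
D_J^2\,p(\theta_j^*)^2\le D_{L+J}\int_{\SS^d}p(\omega)^2Z_J(\omega,\theta_j^*)^2\,d\omega.
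\]
By \eqref{eq:design} and \eqref{eq:reproducing}, $\sum_jZ_J(\omega,\theta_j^*)^2=nD_J$ for every $\omega$. Summing over $j$ therefore gives
\[
\sum_{j=1}^np(\theta_j^*)^2\le n\frac{D_{L+J}}{D_J}\int_{\SS^d}p^2\,d\omega.
\]
This says that the $n\times D_L$ matrix $U$ with entries $Y_{i,\ell}(\theta_j^*)$ satisfies $\|U\|_2^2\le nD_{L+J}/D_J$. By \eqref{eq:addition}, $UU^\top=\sum_{i\le L}P(i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}(2)]
By Lemma~\ref{lem:order}, the operator $\mathcal K$ has at least $N(i)+N(i-2)+\cdots\gtrsim i^d$ eigenvalues that are $\ge\xi_s(i)$. Lemmas~\ref{lem:tails} and~\ref{lem:sequence}(a) give $\lambda_j(\mathcal K)\lesssim j^{-1-\beta}$, and so
\begin{equation}\label{eq:decay}
\xi_s(i)\lesssim i^{-(d+2r+1)},\qquad i\ge1.
\end{equation}
As $\xi_s(0),\dots,\xi_s(k)$ are positive, we can fix $J_0\ge k+3$ such that $\xi_s(i)\le\min_{l\le k}\xi_s(l)$ for all $i\ge J_0$ and all $s\le k$. Let $m+2\in E\cap[J_0,J]$, and write
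\[
K_s=A+B,\qquad A=\sum_{i\le J}\xi_s(i)P(i),\qquad B=\sum_{i>J}\xi_s(i)P(i).
\]

By \eqref{eq:design}, the vectors $n^{-1/2}(Y_{i,\ell}(\theta_j^*))_{j=1}^n$ with $i\le J$ are orthonormal. Hence the nonzero eigenvalues of $A$ are the numbers $n\xi_s(i)$ for $i\in E\cap[0,J]$, each repeated $N(i)$ times. All elements of $E$ above $k$ have the same parity. So, by Lemma~\ref{lem:order} and the choice of $J_0$, an index $i\in E$ satisfies $\xi_s(i)\ge\xi_s(m+2)$ if $i<m+2$, and $\xi_s(i)\le\xi_s(m+2)$ if $i>m+2$. Since $m+1\notin E$, it follows that
\[
\lambda_j(A)=n\,\xi_s(m+2),\qquad d_m<j\le d_{m+2}.
\]

Next, group the terms of $B$ into the ranges $2^qJ<i\le2^{q+1}J$. As each $P(i)\succeq0$, the bound \eqref{eq:decay} and Lemma~\ref{lem:sieve} give
\[
\|B\|_2\lesssim\sum_{q\ge0}(2^qJ)^{-(d+2r+1)}\,n\,2^{qd}\lesssim nJ^{-(d+2r+1)}.
\]
Since $J=\lfloor C_1h^{-1}\rfloor\ge1$, we have $J\ge C_1/(2h)$, and thus $\|B\|_2\le C_2nh^{d+2r+1}$. Finally, $B\succeq0$, so \eqref{eq:weyl} gives $\lambda_j(A)\le\lambda_j(K_s)\le\lambda_j(A)+\|B\|_2$. This is the assertion.
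\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

The spectral law \eqref{eq:law} of Liu, Mao and Xu follows from two elementary properties of ReLU$^k$. The neurons with parameters in a cap of radius $\delta$ lie within squared distance $O(\delta^{2r+1})$ of a space of bounded dimension. The Taylor coefficients of the kernel beyond degree $\delta^{-2}$ have total mass $\simeq\delta^{2r+1}$. At the scale $\delta=j^{-1/d}$, these facts give matching upper and lower bounds for $\sum_{i\ge j}\lambda_i$.

The lower bound uses the dot-product form of the kernel, which is lost for the localized neurons of \cite{LMXdomain}. It would be interesting to find a substitute for \eqref{eq:hadamard} that makes the trace argument work on bounded domains.

\end{document}
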